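# A SHORT PROOF OF THE CONTRAST-RISK BOUND FOR DISTRIBUTION-VALUED POTENTIAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each unit's outcome is a probability distribution, a heterogeneous treatment effect can be described by the difference of two conditional mean quantile functions. Anonymous (2026) estimates this contrast with a shared neural representation and proves a finite-sample risk bound and an oracle inequality. We give a shorter, self-contained proof of that theorem under the same assumptions. The penalized objective, evaluated at the latent outcomes with exact transport, is a supremum of sample averages. It therefore concentrates about its mean, and its mean is at least its population value. Consequently the risk bound needs no convergence theorem for the empirical representation laws, and the oracle inequality needs only an expectation bound at a fixed model. Both inequalities come out sharper than the originals.

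## 1 INTRODUCTION

Counterfactual representation learning fits the observed outcomes while penalizing the distance between treated and control representations (Shalit et al., 2017). Anonymous (2026), called *the source* below, extends this method to outcome distributions seen through finitely many measurements. Its main result, Theorem 5.1, bounds the contrast risk in two ways: by the training objective, and by the best population objective in the model class.

The source's proof compares each ingredient of the objective with its population counterpart, one treatment arm at a time. This takes six uniform deviation bounds. Two of them assert Wasserstein convergence of empirical measures for all encoders at once, and they rest on a transport flow constructed on a dyadic tree.

We instead compare the whole objective with *its own mean*. Apart from an outcome variance, this mean differs from the population objective by a single bias term. The bias is nonnegative because an expected supremum dominates the supremum of expectations. At the fitted model, this sign is all that is needed.

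This note makes three **contributions**:

1. One bounded-differences argument replaces the six deviation bounds, and Wasserstein convergence of the representations drops out of the first inequality.
2. Counterfactual transfer reduces to one triangle inequality under a coupling. The source's auxiliary loss on representation space, tree flow, and entropy decomposition are not needed.
3. The theorem is recovered with its explicit constants, simultaneously over models and penalty weights. The dimension-dependent transport remainder disappears from the first inequality and is halved in the second.

## 2 RELATED WORK

**Counterfactual generalization.** Risk bounds based on factual error and representation discrepancy were developed by Shalit et al. (2017) and Johansson et al. (2022). The estimator, theorem, and constants considered here belong to the source, whose proof is the only earlier one we know. Like the domain-adaptation analyses of Redko et al. (2017) and Shen et al. (2018), it passes through the convergence of each empirical measure.

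**Empirical transport costs.** The one-sided bias of a sampled optimal value is classical in stochastic programming (Mak et al., 1999) and known for plug-in Wasserstein costs (Papp & Sherlock, 2022). Concentration of such costs about their means is also standard (Weed & Bach, 2019, Section 6). Our contribution is to apply these two facts to the entire training objective. The telescoping argument in Appendix C is that of Kloeckner (2018, Section 2), in a line of work going back to Dudley (1969).

**Steps retained from the source.** We keep the source's measurement estimate, its binwise treatment of discretization, and its use of a finite parameter net. The net is built by the usual volume comparison and a layerwise perturbation bound of the kind used by Neyshabur et al. (2018). All of these steps are proved below.

## 3 SETUP AND IDENTIFICATION

**Units and measurements.** Let $\mathcal X=[0,1]^d$ and $\mathcal Z=[-1,1]^r$ carry the Euclidean norm $|\cdot|$, and let $I$ be a compact interval of length $D_Y$. The tuples $(X_i,A_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d., with $X_i\in\mathcal X$, $A_i\in\{0,1\}$, and $Y_i(a)$ a probability measure on $I$. Write $Y_i$ for the factual outcome and $p_a=\mathbb P(A=a)$.

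Unit $i$ supplies $M_i\ge1$ measurements, with empirical measure $\widetilde Y_i$. Given all tuples and counts, the measurements are independent, and those of unit $i$ have law $Y_i$. The counts may depend on the tuples. If outcomes are fully observed, set $\widetilde Y_i=Y_i$.

**Quantile target.** Write $\|\cdot\|$ and $\|\cdot\|_1\le\|\cdot\|$ for the norms of $L^2(0,1)$ and $L^1(0,1)$. The quantile function $Q_\nu$ of a measure on $I$ lies in the closed convex set $\mathcal Q$ of nondecreasing $I$-valued functions. Define
$$q_a^\star(x)=\mathbb E[Q_{Y(a)}\mid X=x],\qquad \Delta^\star=q_1^\star-q_0^\star .$$
Then $q_a^\star(X)\in\mathcal Q$ almost surely. Let $P_K$ average a function over each of $K$ equal bins of $(0,1]$. It is an orthogonal projection, contracts $\|\cdot\|_1$, and preserves $\mathcal Q$.

**Assumption 3.1 (Causal conditions).** $Y=Y(A)$, $(Y(0),Y(1))\perp A\mid X$, and $0<\mathbb P(A=1\mid X)<1$ almost surely.

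Under this assumption,
$$\mathbb E[Q_Y\mid X,A=a]=\mathbb E[Q_{Y(a)}\mid X,A=a]=q_a^\star(X).\tag{1}$$

**Tools.** Factoring a difference of squares gives, for $u,v,u',v'\in\mathcal Q$,
$$\big|\|u-v\|^2-\|u'-v'\|^2\big|\le 2D_Y\big(\|u-u'\|_1+\|v-v'\|_1\big).\tag{2}$$
We also use two classical theorems.

- *Kantorovich–Rubinstein duality* (Villani, 2009, Chapter 5). For probability measures $\mu,\nu$ on $\mathcal Z$, the minimum $W_1(\mu,\nu)$ of $\mathbb E|U-U'|$ over couplings equals $\sup_g\int g\,d(\mu-\nu)$. Here and below, $g$ ranges over the 1-Lipschitz functions on $\mathcal Z$.
- *Bounded differences* (McDiarmid, 1989). Suppose a function $F$ of independent variables changes by at most $c_k$ when the $k$th variable is replaced. Then, for $x>0$, each of $\pm(F-\mathbb EF)$ exceeds $(\frac x2\sum_kc_k^2)^{1/2}$ with probability at most $e^{-x}$.

## 4 COUNTERFACTUAL GENERALIZATION

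A model $\theta$ consists of an encoder $\Phi:\mathcal X\to\mathcal Z$, heads $h_0,h_1:\mathcal Z\to P_K\mathcal Q$, and a decoder $\Psi:\mathcal Z\to\mathcal X$. Put
$$f_a=h_a\circ\Phi,\qquad \ell_a(x)=\|f_a(x)-P_Kq_a^\star(x)\|^2,\qquad \rho(x)=|x-\Psi(\Phi(x))|,$$
and let $\mu_a$ be the law of $\Phi(X)$ given $A=a$. The contrast risk, discretization error, discrepancy, and reconstruction error are
$$\mathcal E_\Delta(\theta)=\mathbb E\|f_1(X)-f_0(X)-\Delta^\star(X)\|^2,\qquad G_K=\mathbb E\|\Delta^\star(X)-P_K\Delta^\star(X)\|^2,$$
$$D_\theta=W_1(\mu_0,\mu_1),\qquad R_\theta=\sum_a\mathbb E[\rho(X)\mid A=a].$$

**Assumption 4.1 (Regularity).** A version of $q_a^\star$ is $L_{q,a}$-Lipschitz. In every model, $h_a$ is $L_{h,a}$-Lipschitz and $\Psi$ is $L_\Psi$-Lipschitz.

Set $C_D=2D_Y\sum_ap_{1-a}(L_{h,a}+L_{q,a}L_\Psi)$ and $C_R=2D_Y\sum_ap_{1-a}L_{q,a}$. For weights $\lambda=(\lambda_D,\lambda_R)\ge0$, define the population objective and residual
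$$J_\lambda(\theta)=\sum_a\mathbb E[\ell_a(X)\mid A=a]+\lambda_DD_\theta+\lambda_RR_\theta,$$
$$T_\lambda(\theta)=(C_D-\lambda_D)_+D_\theta+(C_R-\lambda_R)_+R_\theta .$$

**Proposition 4.2 (Population bound).** *Under Assumption 4.1, for every $\theta$ and $\lambda$,*
$$\mathcal E_\Delta(\theta)\le G_K+2J_\lambda(\theta)+2T_\lambda(\theta).\tag{3}$$

The proof is in Appendix A.

## 5 ESTIMATOR AND FINITE-SAMPLE ANALYSIS

### 5.1 Networks and objective

In the class $\Theta_K$, the four maps are ReLU networks of fixed architecture, with at most $L$ affine layers each and $P$ parameters in total. Weight matrices have operator norm at most $s$, where $s\ge1$, and biases have norm at most $b$. Encoder and decoder outputs are clipped to their cubes. A head's output is projected onto the nondecreasing vectors of $I^K$ and read as a step function. All these output maps are 1-Lipschitz.

Throughout, we condition on the sample's treatment labels, with arm sizes $n_0,n_1\ge1$. Put $w_i=1/n_{A_i}$, so that $\sum_iw_i=2$ and $\sum_iw_i^2=1/n_0+1/n_1$. The training objective is
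$$\widetilde J_\lambda(\theta)=\sum_iw_i\Big\{\|P_KQ_{\widetilde Y_i}-f_{A_i}(X_i)\|^2+\lambda_R\,\rho(X_i)\Big\}+\lambda_D\widetilde D_\theta,\tag{4}$$
where, for a fixed $\epsilon\ge0$,
$$\widetilde D_\theta=\sum_{i:A_i=0}\ \sum_{j:A_j=1}\pi_{ij}\big\{|\Phi(X_i)-\Phi(X_j)|+\epsilon\log(n_0n_1\pi_{ij})\big\}.\tag{5}$$
The plan $\pi$ has uniform marginals and minimizes (5) to within $\tau_{\rm OT}$, as the source's primal-dual certificate guarantees.

Let $\widehat\mu_a$ be the empirical law of the representations in arm $a$. Define
$$\widehat D_\theta=W_1(\widehat\mu_0,\widehat\mu_1),\qquad \beta_\theta=\mathbb E\widehat D_\theta-D_\theta,\qquad b_{\rm OT}=\epsilon\log\min(n_0,n_1)+\tau_{\rm OT}.$$

### 5.2 Error of the fitted estimator

Fix $\delta,\delta_M\in(0,1)$. With $B=\max(s,b)$, $R_0=\max(\sqrt d,\sqrt r)$, and $L_h=\max_aL_{h,a}$, the source's constants can be grouped as follows:
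$$C_{\rm par}=Ls^{L-1}(R_0+Lb+1),\qquad H=P\log(1+2B\sqrt P\,nC_{\rm par})+\log(12/\delta),$$
$$\kappa_\lambda=D_Y^2+2\sqrt r\,\lambda_D+\sqrt d\,\lambda_R,\qquad \omega_\lambda=2D_Y(1+L_h)+\lambda_D+(1+L_\Psi)\lambda_R,$$
$$\gamma_\lambda=\kappa_\lambda\sum_a\sqrt{\frac H{2n_a}}+\frac{4\omega_\lambda}n,\qquad \Xi=D_Y^2\sum_i\frac{w_i}{\sqrt{M_i}}+2D_Y^2\sqrt{\frac{\log(1/\delta_M)}2\sum_i\frac{w_i^2}{M_i}}.$$
For fully observed outcomes, take $\Xi=0$. Finally, let $\overline\beta=\beta_r(n_0)+\beta_r(n_1)$, where, with $k=\lceil\log_2m\rceil$,
$$\beta_r(m)=\sqrt r\,\min\Big\{2,\ 2^{1-k}+\sum_{j=1}^k2^{-j}\min\big(2,\sqrt{2^{rj}/m}\big)\Big\}.$$

**Theorem 5.1 (Contrast-risk bound).** *Let Assumptions 3.1 and 4.1 hold. Conditional on the labels, with probability at least $1-\delta-\delta_M$, simultaneously for all $\theta,\widehat\theta\in\Theta_K$ and all $\lambda\ge0$,*
$$\mathcal E_\Delta(\theta)\le G_K+2\widetilde J_\lambda(\theta)+2\gamma_\lambda+2\Xi+2T_\lambda(\theta),\tag{6}$$
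$$\mathcal E_\Delta(\widehat\theta)\le G_K+2\inf_{\theta\in\Theta_K}\{J_\lambda(\theta)+\lambda_D\beta_\theta\}+4\gamma_\lambda+4\Xi+2\lambda_Db_{\rm OT}+2\epsilon_{\rm opt}+2T_\lambda(\widehat\theta),\tag{7}$$
*where $\epsilon_{\rm opt}=\widetilde J_\lambda(\widehat\theta)-\inf_{\Theta_K}\widetilde J_\lambda$. Moreover, $0\le\beta_\theta\le\overline\beta$ and $G_K\le D_Y^2/K$. If each $q_a^\star(x,\cdot)$ is $L_{u,a}$-Lipschitz, then $G_K\le(L_{u,0}^2+L_{u,1}^2)/(6K^2)$.*

The deviation term in equation (48) of the source is exactly
$$\Gamma_{\lambda,K,n}(\delta)=\gamma_\lambda+\lambda_D\overline\beta,$$
and its measurement term $\overline\Xi_M(\delta_M)$ is $\Xi$. Hence (6) and (7) imply the source's inequalities (23) and (24), each with $2\lambda_D\overline\beta$ to spare.

### 5.3 The objective and its mean

Let $\widehat J_\lambda$ be (4) with $Y_i$ in place of $\widetilde Y_i$ and $\widehat D_\theta$ in place of $\widetilde D_\theta$. By duality,
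$$\widehat J_\lambda(\theta)=\sup_g\sum_iw_i\Big\{\|P_KQ_{Y_i}-f_{A_i}(X_i)\|^2+\lambda_D(2A_i-1)\,g(\Phi(X_i))+\lambda_R\,\rho(X_i)\Big\}.\tag{8}$$
This formula yields the first of the two lemmas behind the theorem.

**Lemma 5.2 (Latent objective).** *There is a constant $c\ge0$, independent of $\theta$ and $\lambda$, such that*
$$\mathbb E\widehat J_\lambda(\theta)=J_\lambda(\theta)+c+\lambda_D\beta_\theta,\qquad \beta_\theta\ge0 .$$
*With probability at least $1-\delta$, $|\widehat J_\lambda(\theta)-\mathbb E\widehat J_\lambda(\theta)|\le\gamma_\lambda$ for all $\theta$ and $\lambda$.*

**Lemma 5.3 (Observed objective).** *With probability at least $1-\delta_M$, for all $\theta$ and $\lambda$,*
$$-\Xi\le\widetilde J_\lambda(\theta)-\widehat J_\lambda(\theta)\le\Xi+\lambda_Db_{\rm OT}.$$

Appendix B proves both lemmas, and Appendix C deduces the theorem.

## 6 CONCLUSION

Centering the training objective at its own mean separates fluctuation from bias. One argument controls the fluctuation of all its terms. The bias has a favorable sign at the fitted model, so its size matters only at the model used for comparison.

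**Limitations.** For a fixed architecture and fixed weights, $\gamma_\lambda$ has order $\sqrt{\log n/\min_an_a}$ in every representation dimension, whereas $\overline\beta$ has order $(\min_an_a)^{-1/r}$ for $r\ge3$. This does not establish a faster rate for the estimator, since the observed value $\widetilde J_\lambda$ in (6) still contains the transport bias. The gain is that the bias is not charged a second time. The proof also uses both directions of Kantorovich–Rubinstein duality, while the source needs only the elementary one.

## REFERENCES

Anonymous. Generalization bounds and representation learning for distribution-valued potential outcomes. Submission to ICLR 2027, 2026.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40(1):40–50, 1969.

F. D. Johansson, U. Shalit, N. Kallus, and D. Sontag. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. *Journal of Machine Learning Research*, 23(166):1–50, 2022.

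B. R. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038, 2018.

W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *ICLR*, 2018.

T. P. Papp and C. Sherlock. Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627, 2022.

I. Redko, A. Habrard, and M. Sebban. Theoretical analysis of domain adaptation with optimal transport. In *ECML PKDD*, 2017.

U. Shalit, F. D. Johansson, and D. Sontag. Estimating individual treatment effect: generalization bounds and algorithms. In *ICML*, pp. 3076–3085, 2017.

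J. Shen, Y. Qu, W. Zhang, and Y. Yu. Wasserstein distance guided representation learning for domain adaptation. In *AAAI*, 2018.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25(4A):2620–2648, 2019.

## A COUNTERFACTUAL TRANSFER

*Proof of Proposition 4.2.* Take an optimal coupling $(U_0,U_1)$ of $\mu_0,\mu_1$. Draw $X^a$ from the conditional law of $X$ given $A=a$ and $\Phi(X)=U_a$. Then $X^a$ has the covariate law of arm $a$, and $\Phi(X^a)=U_a$ almost surely. The triangle inequality through $\Psi(U_0)$ and $\Psi(U_1)$ gives
$$\mathbb E|X^0-X^1|\le R_\theta+L_\Psi D_\theta .$$
By (2) and the Lipschitz conditions,
$$\mathbb E\ell_a(X^{1-a})-\mathbb E\ell_a(X^a)\le2D_Y\{L_{h,a}D_\theta+L_{q,a}(R_\theta+L_\Psi D_\theta)\}.$$
The left side, multiplied by $p_{1-a}$, equals $\mathbb E\ell_a(X)-\mathbb E\ell_a(X^a)$. Summing over $a$,
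$$\sum_a\mathbb E\ell_a(X)\le\sum_a\mathbb E\ell_a(X^a)+C_DD_\theta+C_RR_\theta\le J_\lambda(\theta)+T_\lambda(\theta).$$
Since $f_1-f_0$ is constant on bins, orthogonality gives
$$\mathcal E_\Delta(\theta)=G_K+\mathbb E\|f_1(X)-f_0(X)-P_K\Delta^\star(X)\|^2\le G_K+2\sum_a\mathbb E\ell_a(X).\qquad\square$$

## B THE LATENT AND OBSERVED OBJECTIVES

### B.1 Proof of Lemma 5.2

**Mean.** By (1), $P_K(Q_Y-q_a^\star(X))$ is centered given $X$ and $A=a$. The factual part of (8) therefore has mean $\sum_a\mathbb E[\ell_a(X)\mid A=a]+c$, where
$$c=\sum_a\mathbb E\big[\|P_K(Q_Y-q_a^\star(X))\|^2\mid A=a\big].$$
The reconstruction part has mean $\lambda_RR_\theta$, so the formula for $\mathbb E\widehat J_\lambda$ follows. The bias is nonnegative because
$$\mathbb E\widehat D_\theta=\mathbb E\sup_g\int g\,d(\widehat\mu_1-\widehat\mu_0)\ge\sup_g\int g\,d(\mu_1-\mu_0)=D_\theta .$$

**Changing a unit.** Fix $\theta$ and $\lambda$. For each $g$, replacing $(X_i,Y_i)$ changes the $i$th brace in (8) by at most $\kappa_\lambda$. Indeed, the squared loss, $g$, and $\rho$ have oscillations at most $D_Y^2$, $2\sqrt r$, and $\sqrt d$. The supremum thus changes by at most $w_i\kappa_\lambda$. By bounded differences, except with probability $2e^{-H}$,
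$$|\widehat J_\lambda(\theta)-\mathbb E\widehat J_\lambda(\theta)|\le\kappa_\lambda\sqrt{\frac H2\sum_iw_i^2}\le\kappa_\lambda\sum_a\sqrt{\frac H{2n_a}}.\tag{9}$$

**Changing the model.** Norm the parameter space $\mathbb R^P$ by the largest of all matrix operator norms and bias norms. Then $\Theta_K$ lies in the ball of radius $B$. Let $t=1/(nC_{\rm par})$ and take a maximal $t$-separated subset of $\Theta_K$. It is a $t$-net, and the disjoint balls of radius $t/2$ about its points lie in the ball of radius $B+t/2$. Its size is therefore at most $(1+2B/t)^P\le\delta e^H/12$. So (9) holds on the whole net except with probability $\delta/6$.

Move from any model to its nearest net point one layer at a time. By induction, the input to layer $k$ has norm at most $s^{k-1}(R_0+(k-1)b)$. Replacing that layer changes its output by at most $ts^{k-1}(R_0+Lb+1)$, and later layers amplify the change by at most $s^{L-k}$. Each of the four networks thus moves uniformly by at most $C_{\rm par}t=1/n$.

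It follows that $f_a$ moves by at most $(1+L_h)/n$ and $\rho$ by at most $(1+L_\Psi)/n$. By (2), every brace in (8) moves by at most $\omega_\lambda/n$. Hence $\widehat J_\lambda$ and its mean each move by at most $2\omega_\lambda/n$. This proves the bound $\gamma_\lambda$ for all $\theta$ at a fixed $\lambda$.

**All weights.** The same argument applies with a weight $\lambda_0\ge0$ on the squared loss in (8) and on the first terms of $\kappa_\lambda$ and $\omega_\lambda$. Both $\widehat J$ and $\gamma$ are linear in $(\lambda_0,\lambda_D,\lambda_R)\ge0$. The bounds at the three coordinate vectors therefore imply the bound for all weights, with total failure probability at most $\delta/2$. $\square$

### B.2 Proof of Lemma 5.3

**Transport.** Every feasible plan has $n_0n_1\pi_{ij}\le\min(n_0,n_1)$. Together with Jensen's inequality, this gives
$$0\le\sum_{i,j}\pi_{ij}\log(n_0n_1\pi_{ij})\le\log\min(n_0,n_1).$$
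Hence $0\le\widetilde D_\theta-\widehat D_\theta\le b_{\rm OT}$. For fully observed outcomes the proof is complete.

**Measurements.** By (2), the factual parts of the two objectives differ by at most $2D_YV$ for every $\theta$, where
$$V=\sum_iw_i\|Q_{\widetilde Y_i}-Q_{Y_i}\|_1=\sum_iw_i\int_I|F_{\widetilde Y_i}(y)-F_{Y_i}(y)|\,dy .$$
Here $F_\nu$ is the distribution function of $\nu$, and the two integrals measure the area between the same pair of graphs.

Condition on all tuples and counts. Each $F_{\widetilde Y_i}(y)$ is a binomial proportion with mean $F_{Y_i}(y)$ and variance at most $1/(4M_i)$. Thus $V$ has conditional mean at most $\frac{D_Y}2\sum_iw_iM_i^{-1/2}$. Replacing one of the $M_i$ measurements of unit $i$ changes $V$ by at most $D_Yw_i/M_i$. Bounded differences gives $2D_YV\le\Xi$ except with conditional probability $\delta_M$. Average over the tuples and counts, keeping the labels fixed. $\square$

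## C PROOF OF THE CONTRAST-RISK BOUND

**The two inequalities.** By Lemmas 5.2 and 5.3, with probability at least $1-\delta-\delta_M$, for all $\theta$ and $\lambda$,
$$J_\lambda(\theta)+c-\gamma_\lambda-\Xi\ \le\ \widetilde J_\lambda(\theta)\ \le\ J_\lambda(\theta)+c+\gamma_\lambda+\Xi+\lambda_D(\beta_\theta+b_{\rm OT}).\tag{10}$$
Since $c\ge0$, the left inequality and (3) give (6).

Next, $\widetilde J_\lambda(\widehat\theta)\le\widetilde J_\lambda(\theta)+\epsilon_{\rm opt}$ for every $\theta$. Apply the left side of (10) at $\widehat\theta$ and the right side at $\theta$:
$$J_\lambda(\widehat\theta)\le J_\lambda(\theta)+\lambda_D\beta_\theta+2\gamma_\lambda+2\Xi+\lambda_Db_{\rm OT}+\epsilon_{\rm opt}.$$
Taking the infimum over $\theta$ and using (3) gives (7). It remains to bound the deterministic quantities $\beta_\theta$ and $G_K$.

**The bias.** The triangle inequality gives $\beta_\theta\le\sum_a\mathbb EW_1(\widehat\mu_a,\mu_a)$. Fix an arm, and put $m=n_a$, $k=\lceil\log_2m\rceil$, and $\sigma=\widehat\mu_a-\mu_a$. Let $z_j$ be the center of the cell containing $z$ in the $j$th dyadic partition of $\mathcal Z$, which has $2^{rj}$ cells. Write
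$$g(z)=g(0)+\sum_{j=1}^k\{g(z_j)-g(z_{j-1})\}+\{g(z)-g(z_k)\}.$$
The $j$th increment is constant on level-$j$ cells and bounded by $\sqrt r\,2^{-j}$. The last term is bounded by $\sqrt r\,2^{-k}$. Integrating against $\sigma$ and taking the supremum over $g$,
$$W_1(\widehat\mu_a,\mu_a)\le\sqrt r\Big\{2^{1-k}+\sum_{j=1}^k2^{-j}\sum_{C\text{ of level }j}|\sigma(C)|\Big\}.$$
The inner sum is at most $2$, and its mean is at most $\sum_C\sqrt{\mu_a(C)/m}\le\sqrt{2^{rj}/m}$. Since also $W_1\le2\sqrt r$, we obtain $\mathbb EW_1(\widehat\mu_a,\mu_a)\le\beta_r(n_a)$. Thus $\beta_\theta\le\overline\beta$.

**Discretization.** For $q\in\mathcal Q$, the function $P_Kq$ is the best binwise-constant approximation. The oscillations $o_j$ of $q$ on the bins sum to at most $D_Y$, so approximating by the midrange on each bin gives
$$\|q-P_Kq\|^2\le\sum_j\frac{o_j^2}{4K}\le\frac{D_Y^2}{4K}.$$
If $q$ is $L_u$-Lipschitz, approximating by its value at each bin's midpoint gives $L_u^2/(12K^2)$ instead. Both claims about $G_K$ now follow from
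$$G_K\le2\sum_a\mathbb E\|q_a^\star(X)-P_Kq_a^\star(X)\|^2.\qquad\square$$
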